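# How many collocation points? A sharp consistency threshold for conditional push-forward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional push-forward neural networks (CPFN) are trained with a kernel log-likelihood computed from $R$ latent collocation points. The points are redrawn at every iteration, and the bandwidth is learned with the network. We show that $R$ is the smoothing parameter of this method, and that it can be too large. Consider $n$ observations, $d$ covariates, $q$ responses, a Gaussian kernel, and networks whose $C^k$ norm in the covariates is bounded on average. The critical number of points is
$$R_*=n^{\min\{kq/(kq+d),\;k/d\}}.$$
If $1\ll R\ll R_*$, every quasi-minimizer is $L^1$ consistent, with no constraint on the bandwidth. If $R\gg R_*$, the bandwidth collapses and the simulated density becomes asymptotically singular to the true one. When $k>d$, the simulated density is consistent if and only if $R\to\infty$ and $R/R_*\to0$.

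## 1 Introduction

A conditional generative model represents the law of $Y\mid X=x$ as that of $\varphi(x,U)$, where $U$ is easy to sample. The CPFN approach of Franco and Tedesco (2025) fits $\varphi$ by maximum likelihood, using the mollified density
$$\int_{[0,1]^q}\kappa_\varepsilon(y-\varphi(x,u))\,du.\tag{1}$$
Their theory treats the exact integral at a fixed bandwidth $\varepsilon$.Their algorithm differs in two ways: it replaces (1) by an average over $R$ random points, and it optimizes $\varepsilon$. The second change should be fatal, because the exact likelihood is unbounded as $\varepsilon\to0$. The authors remark in passing that redrawing the points fosters generalization. We ask whether this is literally true. *Can the Monte Carlo error alone keep a trained bandwidth from collapsing, and for which $R$?*

**Literature review.** Kernel likelihoods computed from simulations go back to Diggle and Gratton (1984). Their asymptotic theory (Fermanian and Salanié, 2004; Kristensen and Shin, 2012) concerns finite-dimensional models with prescribed bandwidths, and requires the number of simulations to grow fast enough. Recent analyses of conditional generators also treat simulation as an error that more draws reduce (Chai et al., 2026; Chen et al., 2026). The unboundedness of mixture likelihoods is usually handled with a sieve, as in Geman and Hwang (1982) and, for conditional generators, Kumar et al. (2024).

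Closer to our question is the literature on importance weighted autoencoders. Burda et al. (2016) showed that the expected simulated log-likelihood increases with the number of draws. Shu et al. (2018) interpreted its gap from the exact log-likelihood as a regularizer that more draws weaken. Rainforth et al. (2018) found that many draws can degrade the gradients of an encoder. We know of no earlier threshold at which additional draws destroy statistical consistency.

Our geometric arguments adapt those of Arias-Castro et al. (2005), who showed that a $C^k$ graph of bounded norm can pass through about $n^{d/(kq+d)}$ out of $n$ random points.

**Our contribution.** We locate the threshold for all $d,q,k\ge1$, over the hypothesis class of Franco and Tedesco. Below it, we obtain full consistency with a trained bandwidth. Their theorem, by comparison, leaves a residual error and assumes $k>(d+q)/2$. Above it, we prove that every quasi-minimizer overfits. We also settle the critical order $R\asymp R_*$ in two ranges of parameters, with opposite answers.

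**Outline of the paper.** Section 2 defines the estimator and explains the exponent. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendices A–C.

## 2 Presentation of the problem

### 2.1 The loss with redrawn collocation points

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^q$. We write $\|g\|$ for the norm of $C^k=C^k(\mathcal X;\mathbb R^q)$ and call its elements *curves*, whatever $d$ is. Given $M>0$, let
$$\mathscr G_M=\Big\{F\in L^1([0,1]^q;C^k):\ \int\|F(\cdot,u)\|\,du<M\Big\}.$$
The hypothesis class $\mathscr H_M$ consists of the CPFNs in $\mathscr G_M$. Each coordinate of a CPFN is a finite sum $\sum_l\phi_l(x)\psi_l(u)$ of products of feedforward networks. The activation is nonpolynomial and $C^k$, and the ranks and widths are unrestricted.

Let $\kappa_\varepsilon$ be the density of $\varepsilon Z$, with $Z\sim\mathcal N(0,I_q)$, and write $\kappa=\kappa_1$. For $R\ge2$ independent uniform points $U_j\in[0,1]^q$, the *simulated density* is
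$$p(x,y)=\frac1R\sum_{j=1}^R\kappa_\varepsilon(y-F(x,U_j)).$$
The symbols $\mathsf E,\mathsf P$ refer to latent draws only, so that $\bar p=\mathsf Ep$ is the *exact density* (1).

Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical law of an iid sample $(x_i,y_i)_{i\le n}$. Stochastic optimization with redrawn points targets the loss
$$\mathscr L_n(F,\varepsilon)=-\mathsf E\,P_n\log p.\tag{2}$$
This loss is the same whether or not different observations share their collocation points.

We denote by $\mathscr L_n^*$ the infimum of (2) over $\mathscr H_M\times(0,\infty)$. A *quasi-minimizer* $(\hat\varphi,\hat\varepsilon)$ is any element of that set with loss at most $\mathscr L_n^*+1/n$.

**Remark 1.** Franco and Tedesco add a numerical offset $\delta=10^{-15}$ inside the logarithm, and their theory uses compactly supported kernels. Joint minimization requires the choices made in (2).

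- With $\delta>0$, the infimum over $\mathscr G_M\times(0,\infty)$ is $-\infty$. Give positive probability to the constant curve $y_1$ and let $\varepsilon\to0$.
- With $\delta=0$ and a compactly supported kernel, the loss is infinite unless almost every curve passes within $O(\varepsilon)$ of all observations.
- With frozen collocation points, the infimum is $-\infty$ for every $R$. A generator can interpolate the data on tiny neighborhoods of those points at negligible cost in norm.

### 2.2 General idea

The following argument is only heuristic. Shrinking $\varepsilon$ gains $q\log(1/\varepsilon)$ at an observation hit by one of the $R$ curves. It loses a multiple of $\varepsilon^{-2}$ at an observation that they all miss. Collapse therefore pays only if $R$ draws can hit nearly all the data.

There are two efficient ways to do so. A curve of bounded norm hits a fraction $n^{-kq/(kq+d)}$ of the data. A curve of norm $n^{k/d}$ hits a constant fraction, and $\mathscr G_M$ lets us draw it with probability of order $n^{-k/d}$. The better of the two strategies needs about $R_*$ draws.

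## 3 Theoretical analysis

Write $f=f_{Y|X}$, extended by zero outside $\mathcal Y$, and let $H=-P\log f$ be the conditional entropy. With $\|\cdot\|_1$ the norm of $L^1(P_X\otimes dy)$ on $\mathcal X\times\mathbb R^q$, define
$$\mathcal E_R=\mathsf E\|p-f\|_1,\qquad \mathcal E_\infty=\|\bar p-f\|_1 .$$
Then $\mathcal E_\infty\le\mathcal E_R\le2$. A hat denotes evaluation at a quasi-minimizer. The number $R$ may depend on $n$, and limits of random quantities are in probability.

### 3.1 A threshold for consistency

**Assumption 1.** $P$ is supported in $\mathcal X\times\mathcal Y$, and the densities $f_X$ and $f$ are bounded. There is $G\in\mathscr G_M$ such that $G(x,U)$ has density $f(\cdot\,|\,x)$ for $P_X$-almost every $x$.

**Theorem 1 (Critical number of collocation points).** *Under Assumption 1, quasi-minimizers exist with probability tending to one, and every choice of them satisfies the following.*

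*(i) If $R$ is bounded, there is $c>0$ such that $\hat{\mathcal E}_\infty\ge c$ with probability tending to one.*

*(ii) If $R\to\infty$ and $R/R_*\to0$, then $\hat{\mathcal E}_R\to0$ and $\hat{\mathcal E}_\infty\to0$. Moreover, $\mathscr L_n^*\to H$, $\hat\varepsilon\to0$ and $R\hat\varepsilon^q\to\infty$.*

*(iii) If $R/R_*\to\infty$, then $\hat{\mathcal E}_R\to2$, $\mathscr L_n^*\to-\infty$ and $R\hat\varepsilon^q\to0$.*

*(iv) If $R\ge R_*\log^3n$, then $\hat\varepsilon\le e^{-c\log^2n}$ with probability tending to one, for some $c>0$.*

*In case (iv), there is also a choice of quasi-minimizers for which $\hat{\mathcal E}_\infty\to2$.*

In case (iv), using more draws after training does not repair the estimate. By Lemma 3 below, any polynomial number of them still gives an error tending to 2.

Within the window (ii), the generator is also a consistent sampler in the averaged 1-Wasserstein distance.

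**Corollary 1.** *Let $\hat\mu_x$ be the law of the projection of $\hat\varphi(x,U)$ onto $\mathcal Y$. In case (ii),*
$$\mathbb E_X\,\mathcal W_1\big(f(\cdot\,|\,X),\hat\mu_X\big)\le\sqrt q\,(\hat\varepsilon+\hat{\mathcal E}_\infty)\to0.$$

Indeed, the projection is 1-Lipschitz, fixes $f$, does not increase total variation, and maps into a set of diameter $\sqrt q$.

### 3.2 Behavior at the threshold

**Assumption 2.** The joint density $f_{XY}$ is continuous and positive on $\mathcal X\times\mathcal Y$.

**Theorem 2 (The critical order).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $k\ge2$, $d<kq$ and $d(q-1)\le kq$, as happens whenever $k>d$. Then*
$$\hat{\mathcal E}_R\to0\quad\Longleftrightarrow\quad R\to\infty\ \text{ and }\ R=o\big(n^{kq/(kq+d)}\big).$$

*(b) Suppose that $d(q-1)>kq$. There is $\omega_0>0$ such that $\hat{\mathcal E}_R\to0$ whenever $R\to\infty$ and $R\le\omega_0\,n^{k/d}$.*

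Part (a) does not follow from the picture in Section 2.2, since a small multiple of $R_*$ draws cannot hit most of the data. Instead, each curve bends slightly toward the majority of its neighboring observations. Curves through a given observation have different slopes and so meet different neighbors. Only the attraction of that observation survives averaging, and the resulting gain outweighs the Monte Carlo error. This confinement of overfitting to the sample points resembles that of the interpolating estimators of Belkin et al. (2019).

**Remark 2 (Assumptions discussion).** If $f_{XY}$ is positive and $C^k$ on $\mathcal X\times\mathcal Y$, both assumptions hold for large $M$. One takes for $G$ the Knothe–Rosenblatt map, as in Franco and Tedesco (2025, Lemma 1). Theorem 1 needs neither positivity nor a connected support.

**Remark 3.** Suppose that the bandwidth is restricted to $\varepsilon\ge a_n$, where $a_n\to0$ and $R_*a_n^q\to\infty$. Steps 3 and 4 of Appendix A then give consistency for every $R\to\infty$. A floor on the bandwidth can thus replace the cap on $R$.

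## 4 Conclusions

Redrawing the collocation points controls the bandwidth of a CPFN, provided that there are not too many of them. Since $R_*=o(n)$, their number should be much smaller than the sample size.

Franco and Tedesco use $R=100$ on all their real datasets. On the two smallest, with $n=103$ and $n=107$, CPFN has the worst test likelihood of the eleven methods compared. This is only suggestive: our results are asymptotic and concern global minimization, while their experiments use fixed networks and validation.

Two questions remain open. One is the critical order $R\asymp R_*$ outside the ranges of Theorem 2. The other concerns the exact density, for which we locate the threshold for consistency of all quasi-minimizers only up to a factor $\log^3n$.

## A Proof of Theorem 1

We first fix some notation. Set
$$s=d/k,\qquad g_j=F(\cdot,U_j),\qquad K_{g,\varepsilon}(x,y)=\kappa_\varepsilon(y-g(x)),\qquad D(x,y)=\min_{j\le R}|y-g_j(x)|.$$
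Positive constants $c,C$ may depend on $d,q,k,M,P,G$, but not on $n,R,\varepsilon$.

Every Borel law on the separable space $C^k$ is a measurable image of $U$. We may therefore specify an element of $\mathscr G_M$ by describing a random curve of mean norm less than $M$. We take $n$ large and work on the event of Lemma 1.

**Step 1.** *The class $\mathscr H_M$ is dense in $\mathscr G_M$. For fixed $\varepsilon$, both $\mathscr L_n$ and $\mathcal E_\infty$ are continuous on $\mathscr G_M$. Hence $\mathscr L_n^*$ is also the infimum over $\mathscr G_M\times(0,\infty)$.*

*Proof.* The density argument is that of Franco and Tedesco. The set $\mathscr G_M$ is open, and simple functions $\sum_lg_l(x)1_{E_l}(u)$ are dense in $L^1([0,1]^q;C^k)$. Networks with our activation are dense in $C^k$ of a cube (Pinkus, 1999, Theorem 4.1). They therefore approximate each $g_l$ in $C^k$ and each $1_{E_l}$ in $L^1$.

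Since $R\ge2$,
$$|\log p|\le C_{\varepsilon,R}\big(1+|y-g_1(x)|\,|y-g_2(x)|\big).$$
Along a convergent sequence of generators, the right side converges in $L^1(du_1du_2)$. Uniform integrability gives the continuity of $\mathscr L_n$. That of $\mathcal E_\infty$ follows from $\int|\kappa_\varepsilon(y-a)-\kappa_\varepsilon(y)|\,dy\le|a|/\varepsilon$. ∎

**Step 2.** *Let $b=\min(R,R_*)^{-1/q}$ and $F\in\mathscr G_M$. If $\varepsilon\ge b$, then $\mathscr L_n(F,\varepsilon)\ge-C$. If $\varepsilon\le b$, then*
$$\mathscr L_n(F,\varepsilon)\ge q\log(\varepsilon/b)+ce^{-CR/R_*}(R\varepsilon^q)^{-2/q}-C.\tag{3}$$
*In particular, $\mathscr L_n^*$ is finite. Moreover, there is $\lambda_0\in(0,1]$ such that $R\le R_*$ implies $R\hat\varepsilon^q\ge\lambda_0$.*

*Proof.* For $\varepsilon\ge b$, Jensen's inequality and Lemma 1 give
$$\mathscr L_n(F,\varepsilon)\ge-\log\mathsf EP_nK_{g_1,\varepsilon}\ge-C.$$
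For $\varepsilon\le b$, we have $\kappa_\varepsilon(z)\le(2b/\varepsilon)^qe^{-|z|^2/(4\varepsilon^2)}\kappa_{2b}(z)$. Hence
$$\mathscr L_n(F,\varepsilon)\ge\mathscr L_n(F,2b)+q\log\frac{\varepsilon}{2b}+\frac{\mathsf EP_nD^2}{4\varepsilon^2}.$$

Let $\rho=cR^{-1/q}$ with $c$ small, and put $\pi(x,y)=\mathsf P(|y-g_1(x)|\le\rho)$. Lemma 1 gives $P_n\pi\le1/(4R)+C/R_*\le1/2$. By convexity,
$$\mathsf EP_nD^2\ge\rho^2P_n(1-\pi)^R\ge\rho^2(1-P_n\pi)^R\ge cR^{-2/q}e^{-CR/R_*}.$$
This proves (3). The last claim follows from (3) and the bound $\mathscr L_n^*\le\mathscr L_n(0,1)\le C$. ∎

For $\eta>0$, define $\log_\eta u=\log u$ for $u\ge\eta$, and $\log_\eta u=\log\eta+u/\eta-1$ for $0\le u<\eta$. This function is increasing and $(1/\eta)$-Lipschitz. It lies between $\log u$ and $\log(\eta+u)$.

**Step 3.** *Let $a_n\le1$ satisfy $na_n^{q+s}\to\infty$. For each fixed $\eta>0$, uniformly over $F\in\mathscr G_M$ and $\varepsilon\ge a_n$,*
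$$\mathscr L_n(F,\varepsilon)\ge-\mathsf EP\log_\eta p-\frac{C}{\eta R_*\varepsilon^q}-o_P(1).\tag{4}$$
*Under the stronger condition $R_*a_n^q\to\infty$, we have, with the same uniformity,*
$$\mathscr L_n(F,\varepsilon)\ge H+\tfrac12\mathcal E_R^2-o_P(1).\tag{5}$$

*Proof.* Fix $T$ and write $p=p'+p''$, where $p'$ collects the terms with $\|g_j\|\le T$. Then $\log p\le\log_\eta p'+p''/\eta$. Lemma 2 gives
$$P_n\log_\eta p'\le P\log_\eta p+o_P(1),$$
uniformly. Lemma 1 and Markov's inequality give
$$\mathsf EP_np''\le C/T+C/(R_*\varepsilon^q).$$
Since $T$ is arbitrary, (4) follows.

For (5) we use a tilted Pinsker inequality, as Franco and Tedesco do. The function $p_\eta=(p+\eta1_{\mathcal Y})/(1+\eta)$ is a conditional density, and $\|p_\eta-p\|_1\le2\eta$. Therefore
$$-P\log_\eta p\ \ge\ H+\tfrac12\|p_\eta-f\|_1^2-\log(1+\eta)\ \ge\ H+\tfrac12\|p-f\|_1^2-5\eta.$$
Insert this in (4), apply Jensen's inequality, and let first $n\to\infty$ and then $\eta\to0$. ∎

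**Step 4.** *If $R\to\infty$, then $\mathscr L_n^*\le H+o_P(1)$.*

*Proof.* Draw $G(\cdot,U)$ with probability $1-\eta$, and otherwise a constant curve uniform on $\mathcal Y$. For small $\eta$, this generator belongs to $\mathscr G_M$.

Fix $\varepsilon\le1$. The kernel values entering the loss lie almost surely in a fixed compact subset of $(0,\infty)$. By the law of large numbers in $R$ and $n$, the loss tends to $-P\log\bar p$, where
$$\bar p=\big((1-\eta)f+\eta1_{\mathcal Y}\big)*\kappa_\varepsilon.$$
On $\mathcal Y$ we have $c\eta\le\bar p\le C$, and $\bar p\to(1-\eta)f+\eta$ almost everywhere as $\varepsilon\to0$. So $-P\log\bar p$ tends to a number at most $H-\log(1-\eta)$. Let $\eta\to0$. ∎

**Step 5.** *Statements (i) and (ii) hold.*

*Proof.* In both cases, Step 2 gives $\hat\varepsilon\ge a_n:=(\lambda_0/R)^{1/q}$. If $R$ is bounded, Lemma 3(a) proves (i).

In case (ii), $R_*a_n^q\to\infty$. Inequality (5) and Step 4 give $\mathscr L_n^*\to H$ and $\hat{\mathcal E}_R\to0$. The claims on $\hat\varepsilon$ follow from Lemma 3(a) and (c). ∎

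**Step 6.** *Let $\omega=R/R_*$. There are random integers $N_i\ge1$, with each $N_i-1$ stochastically dominated by a binomial variable of mean at most $C$, such that*
$$\mathscr L_n^*\le\frac q2\log\Theta+C,\qquad\Theta=\frac1n\sum_{i=1}^ne^{-c\omega/N_i}.\tag{6}$$

*Proof.* Partition $\mathcal X$ into cubes $Q$ of side $\ell$ and $\mathcal Y$ into cubes $B$ of side $\rho$, as follows.

- If $R_*=n^{q/(q+s)}$, take $\rho^{-1}=\lceil n^{1/(q+s)}\rceil$ and $\ell^{-1}=\lceil\rho^{-1/k}\rceil$.
- Otherwise, take $\rho=1$ and $\ell^{-1}=\lceil n^{1/d}\rceil$.

In both cases $n\ell^d\rho^q\le1$ and $(1+\rho\ell^{-k})\rho^{-q}\le CR_*$. Let $N_i$ count the observations in the box $Q\times B$ containing $(x_i,y_i)$. Since $f_{XY}$ is bounded, the stated domination holds.

Choose uniformly a cube $B$, with center $\xi$, and one of the $2^d$ parity classes of cubes $Q$. For each $Q$ in that class such that $Q\times B$ contains observations, choose one of them, $(x_Q,y_Q)$, uniformly. Set
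$$g(x)=\xi+\sum_Q(y_Q-\xi)\,\chi\big((x-x_Q)/\ell\big),$$
where $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ takes values in $[0,1]$ and $\chi(0)=1$. The bumps have disjoint supports. Thus $g$ takes values in $\mathcal Y$, passes through the chosen observations, and satisfies $\|g\|\le A:=C(1+\rho\ell^{-k})$, with $A\ge1$.

Now draw this curve with probability $\theta/A$, a uniform constant in $\mathcal Y$ with probability $\theta$, and zero otherwise. For a small constant $\theta$, the resulting generator belongs to $\mathscr G_M$.

The first component hits $(x_i,y_i)$ with probability at least
$$\frac{\theta\,2^{-d}\rho^q}{AN_i}\ge\frac{c}{R_*N_i}.$$
The second passes within distance $t\le\sqrt q$ of it with probability at least $ct^q$. Since $D\le\sqrt q$, for all $t>0$ we obtain
$$\mathsf P\big(D(x_i,y_i)>t\big)\le\exp(-c\omega/N_i-cRt^q).$$
It follows that $\mathsf EP_nD^2\le CR^{-2/q}\Theta$.

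Keeping only the nearest curve in $p$ gives
$$-\log p\le C+\log(R\varepsilon^q)+D^2/(2\varepsilon^2).\tag{7}$$
Taking $\varepsilon^2=R^{-2/q}\Theta$ proves (6). ∎

**Step 7.** *Statements (iii) and (iv) hold.*

*Proof.* All moments of $N_i$ are bounded, and $e^{-u}\le m!\,u^{-m}$. Hence $\Theta=O_P(\omega^{-m})$ for every $m$, and $\mathscr L_n^*\to-\infty$.

Comparing (6) with Step 2 yields
$$\min(1,R_*\hat\varepsilon^q)\le C\Theta^{q/2}.$$
Therefore $R\hat\varepsilon^q\to0$, and Lemma 3(b) gives $\hat{\mathcal E}_R\to2$.

The binomial tail bound also gives $\max_iN_i\le\log n$ with probability tending to one. If $\omega\ge\log^3n$, then $\Theta\le e^{-c\log^2n}$ on this event, which proves (iv). ∎

**Step 8.** *In case (iv), some quasi-minimizers satisfy $\hat{\mathcal E}_\infty\to2$.*

*Proof.* We reduce the number of curves by a convexity argument in the spirit of Lindsay (1983). Take $(F,\varepsilon)$ with loss at most $\mathscr L_n^*+1/(2n)$. By Step 7, we may assume $R\varepsilon^q\le1$ and $\varepsilon\le e^{-c\log^2n}$. Set $\eta=n^{-2}$ and $\Delta=R^2/(\eta\varepsilon^2)$.

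First replace every curve of norm greater than $\Delta$ by zero. This changes the $R$ draws with probability at most $RM/\Delta$. When it does, one of the new curves is zero. By (7) and the bound $p\le\varepsilon^{-q}$, the increase in $-\log p$ is then at most $\log R+C\varepsilon^{-2}$. The loss therefore increases by at most $C\eta$.

The squared distances $|y_i-g(x_i)|^2$ now lie in $[0,C\Delta^2]$. Divide this range into $[0,\eta\varepsilon^2]$ and intervals whose endpoints have ratio $1+\eta$. This requires $J\le Cn^2\log(n/\varepsilon)$ intervals.

The mean of an integrable map into $\mathbb R^m$ is a convex combination of at most $m+1$ of its values. Hence some law on at most $nJ+2$ curves has the same mean norm and, for each $i$, the same interval probabilities.

For each $i$, couple the old and new squared distances $t,t'$ so that they lie in the same interval. Then $t'\le(1+\eta)t+\eta\varepsilon^2$. With the new bandwidth $\varepsilon\sqrt{1+\eta}$, each kernel value is at least $(1+\eta)^{-q/2}e^{-\eta/2}$ times the old one. The loss again increases by at most $C\eta$.

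Since $(nJ+2)\varepsilon^q\to0$, Lemma 3(b) shows that the error of the new exact density tends to 2. Step 1 lets us replace this generator by a CPFN with arbitrarily close loss and error. ∎

## B Proof of Theorem 2

**Step 1.** *Statement (b) holds.*

*Proof.* Take $\eta=\frac12\min_{\mathcal X\times\mathcal Y}f$. At each point of $\mathcal X\times\mathcal Y$ and for all $u\ge0$,
$$f\log f-f\log_\eta u-f+u\ge c(\sqrt u-\sqrt f)^2.$$
For $u\ge\eta$, this is the usual inequality, with $c=1$. On $[0,\eta]$ the left side is decreasing, so it is at least $(\sqrt f-\sqrt\eta)^2\ge cf$.

Take $u=p$ and integrate, adding the mass of $p$ outside $\mathcal Y$. We obtain
$$-P\log_\eta p\ge H+c\|p-f\|_1^2.$$

Let $R\le\omega_0R_*$ with $\omega_0\le1$. By Step 2 of Appendix A, $\hat\varepsilon\ge a_n:=(\lambda_0/R)^{1/q}$. Here $R_*=n^{1/s}=o(n^{q/(q+s)})$, so $na_n^{q+s}\to\infty$ and (4) applies. Lemma 3(c) gives $1/(R\hat\varepsilon^q)\le C\hat{\mathcal E}_R^2$. Hence
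$$\mathscr L_n^*\ge H+(c-C\omega_0)\hat{\mathcal E}_R^2-o_P(1).$$
For small $\omega_0$, Step 4 of Appendix A concludes the proof. ∎

**Step 2.** *To prove (a), it suffices to treat sequences with $R/R_*\to\omega\in(0,\infty)$, and to find data-dependent $F_n\in\mathscr G_M$ and bandwidths $\varepsilon_n$ such that*
$$\mathscr L_n(F_n,\varepsilon_n)\ge-C,\qquad\limsup_n\,\mathbb E\,\mathscr L_n(F_n,\varepsilon_n)<H.\tag{8}$$

*Proof.* Theorem 1 gives sufficiency. It also rules out consistency along subsequences on which $R$ is bounded or $R/R_*\to\infty$.

Suppose that $\hat{\mathcal E}_R\to0$ along a subsequence with $R/R_*\to\omega\in(0,\infty)$. Lemma 3(c) gives $R_*\hat\varepsilon^q\to\infty$. So there are deterministic $a_n\le1$ with $R_*a_n^q\to\infty$ and $\mathbb P(\hat\varepsilon\ge a_n)\to1$. By (5), $\mathscr L_n^*\ge H-o_P(1)$, which contradicts (8). ∎

We now construct $F_n$. Fix a large $\lambda\ge\max(1,\omega)$, on which the constants below do not depend. Set
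$$\varepsilon=(\lambda/R)^{1/q},\qquad \ell=1/\lfloor\varepsilon^{-1/k}\rfloor,\qquad a=\varepsilon^{1/4}.$$
Since $R_*=n^{q/(q+s)}$ and $k\ge2$,
$$n\ell^d\varepsilon^q\to N:=(\lambda/\omega)^{1+s/q},\qquad a\ell/\varepsilon\to\infty.\tag{9}$$

Let $U,V,W$ be independent and uniform on $[0,1]^q$, $[0,1/d]^d$ and $[-2,2]^q$, respectively. Define the base curve
$$h(x)=G(x,U)+a\big(W+\langle V,x\rangle e_1\big).$$
The density $f_a(\cdot\,|\,x)$ of $h(x)$ is at most $C$ everywhere and at least $c$ on $\mathcal Y$. It tends to $f(\cdot\,|\,x)$ locally uniformly in the interior of $\mathcal Y$.

Partition $\mathcal X$ into cubes $Q$ of side $\ell$. Let $\chi_Q$ be rescalings of a fixed smooth bump with values in $[0,1]$, supported inside $Q$ and equal to one on the concentric cube of side $\ell/2$. With $w(z)=\operatorname{sgn}(z_1)1_{[-1,1]^q}(z)$, define the majority vote
$$S_Q=\operatorname{sgn}\sum_{i:\,x_i\in Q}w\Big(\frac{y_i-h(x_i)}{\varepsilon}\Big),$$
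where ties are broken by a latent fair coin. The generator $F_n$ draws the curve
$$g=h+\tau\varepsilon\sum_QS_Q\,\chi_Q\,e_1.$$

Since $\varepsilon\ell^{-k}\le1$, we have $\|g\|\le\|G(\cdot,U)\|+Ca+C\tau$. Thus $F_n\in\mathscr G_M$ for a small fixed $\tau\in(0,1]$ and large $n$.

Put $\bar p_i=\bar p(x_i,y_i)$. Because $|g-h|\le\varepsilon$,
$$K_{g,\varepsilon}\le CK_{h,2\varepsilon},\qquad c\le\bar p_i\le C.\tag{10}$$
Jensen's inequality now gives the first bound in (8).

**Step 3.** *For every $i$, $\ \mathsf E\log p(x_i,y_i)\ge\log\bar p_i-C/\lambda$.*

*Proof.* The variable $u=p(x_i,y_i)/\bar p_i$ has mean one and is a sum of independent terms in $[0,C/\lambda]$. Its variance is at most $C/\lambda$, and Chernoff's bound gives $\mathsf P(u<1/2)\le e^{-c\lambda}$. Also,
$$-\log u\le1-u+(u-1)^2+1_{\{u<1/2\}}\log(1/u).$$

By (7) and (10), $\log(1/u)\le C+\log\lambda+D^2/(2\varepsilon^2)$. The lower bound on $f_a$ and the bound $D\le C$ give
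$$\mathsf P\big(D>(1+t)\varepsilon\big)\le e^{-c\lambda t^q}\qquad(t>0).$$
By Cauchy–Schwarz, the term $1_{\{u<1/2\}}\log(1/u)$ has mean at most $C(1+\log\lambda)e^{-c\lambda}\le C/\lambda$. ∎

**Step 4.** *We have $\ \liminf_n\mathbb E\log\mathbb E[\bar p_1\,|\,x_1,y_1]\ge-H+cN^{-1/2}$.*

*Proof.* Condition on $(x_1,y_1)=(x,y)$, with $y$ interior to $\mathcal Y$. Let $Q$ be the cube containing $x$, and put $z=(y-h(x))/\varepsilon$.

Call $h$ *regular* if $\|h\|\le\ell^{-1/2}$ and $|z|\le\varepsilon^{-1/2}$. Then $\sup_Q|h-y|\to0$, uniformly over regular curves. By (9) and the continuity of $f_{XY}$, each other observation casts each of the votes $\pm1$ with probability $(m+o(1))/n$, where
$$m=2^{q-1}Nf_{XY}(x,y).$$

The sum of these votes therefore tends in total variation to $\Pi-\Pi'$, where $\Pi,\Pi'$ are independent Poisson variables of mean $m$. Adding the vote $w(z)$ of the first observation gives, uniformly over regular $h$,
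$$\mathbb P(S_Q=\pm1\,|\,h,x,y)=\tfrac12\pm\beta w(z)+o(1),\qquad\beta=\tfrac12\,\mathbb P(\Pi-\Pi'\in\{0,1\}).$$
By Chebyshev's inequality, $\Pi$ puts at least half of its mass on $C\sqrt N$ integers. Hence
$$\beta\ge\tfrac12\sum_j\mathbb P(\Pi=j)^2\ge cN^{-1/2}.$$

By (10), whatever signs the irregular curves receive, their contribution to $\mathbb E\bar p_1$ is at most
$$C\,\mathsf P(\|h\|>\ell^{-1/2})+C\,\mathbb P(2|Z|>\varepsilon^{-1/2})\to0.$$
Set $t=\tau\chi_Q(x)$. Up to errors that vanish in $L^1(P)$,
$$\mathbb E[\bar p_1\,|\,x,y]=\int f_a(y-\varepsilon z\,|\,x)\sum_\pm\big(\tfrac12\pm\beta w(z)\big)\kappa(z\mp te_1)\,dz=f(y\,|\,x)\big(1+\beta\,\Gamma(t)\big),$$
where
$$\Gamma(t)=\int w(z)\big[\kappa(z-te_1)-\kappa(z+te_1)\big]dz.$$

The last integrand is nonnegative for $t\ge0$, and $\Gamma(\tau)>0$. Moreover, $t=\tau$ with probability at least $c$. Both $\mathbb E[\bar p_1\,|\,x,y]$ and $f$ are bounded away from zero, so we may take logarithms and integrate. ∎

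**Step 5.** *The conditional variance of $\bar p_1$ given $(x_1,y_1)$ tends to zero uniformly.*

*Proof.* Keep $x,y,Q$ as above. Another observation $(x',y')$ takes part in the vote only if $x'\in Q$ and $|y'-h(x')|_\infty\le\varepsilon$. By (10) and the Efron–Stein inequality, the variance is at most $Cn\,PI^2$, where
$$I(x',y')=1_Q(x')\;\mathsf E\big[K_{h,2\varepsilon}(x,y)\,1\{|y'-h(x')|_\infty\le\varepsilon\}\big].$$
Since $f_a\le C$, we have $I\le C$ and $\int I(x',y')\,dy'\le C\varepsilon^q$.

We next bound the joint density of $h(x)$ and the first coordinate $h_1(x')$. Three facts are needed.

- Given $U$, the difference $h_1(x')-h_1(x)$ depends only on $V$ and has density at most $C/(a|x'-x|)$.
- Given $(U,V)$, the vector $h(x)$ has density at most $a^{-q}$ and lies within $Ca$ of $G(x,U)$.
- The point $G(x,U)$ falls in any given ball of radius $Ca$ with probability at most $Ca^q$.

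The joint density is therefore at most $C/(a|x'-x|)$, so that $I\le C\varepsilon/(a|x'-x|)$. By (9),
$$n\,PI^2\le Cn\varepsilon^q\int_Q\min\Big(1,\frac{\varepsilon}{a|x'-x|}\Big)dx'=o(n\varepsilon^q\ell^d)=o(1).\qquad∎$$

**Step 6.** *Statement (a) holds.*

*Proof.* The logarithm is Lipschitz on the range in (10). By Steps 3–5 and exchangeability,
$$\limsup_n\,\mathbb E\,\mathscr L_n(F_n,\varepsilon)\le H-c\,(\omega/\lambda)^{(1+s/q)/2}+C/\lambda.$$
Since $s<q$, the right side is smaller than $H$ for large $\lambda$. This proves (8). ∎

## C Auxiliary results

We use the Kolmogorov–Tikhomirov bound: the set $\{\|g\|\le A\}$ has a $\rho$-net in the supremum norm of log-cardinality at most $C(A/\rho)^s$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The standard probabilistic inequalities used in this paper can be found in Boucheron et al. (2013).

**Lemma 1 (Observations near a curve).** *With probability tending to one, for all $g\in C^k$ and all $\rho,\varepsilon>0$,*
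$$P_n(|y-g(x)|\le\rho)\le C\Big(\rho^q+\frac{1+\|g\|}{R_*}\Big),\qquad P_nK_{g,\varepsilon}\le C\Big(1+\frac{1+\|g\|}{R_*\varepsilon^q}\Big).$$

*Proof.* For integers $j,l\ge0$, set
$$A=2^j,\qquad\rho_A=(A^s/n)^{1/(q+s)},\qquad\rho=2^l\rho_A.$$
Then $\{\|g\|\le A\}$ has a $\rho$-net of log-cardinality at most $Cn\rho^q$. The tube of radius $2\rho$ around a net curve has probability at most $C\rho^q$.

By Chernoff's bound and a union bound, for large $C'$ all these tubes contain at most $C'n\rho^q$ observations, except with probability $e^{-n\rho^q}$. Since
$$n\rho^q=2^{lq}\,2^{jqs/(q+s)}\,n^{s/(q+s)},$$
the exceptional probabilities sum to $o(1)$ over $j,l$.

Thus, for all $g$ and $\rho$, the empirical mass of the tube is at most $C(\rho^q+\min(1,\rho_A^q))$ for some $1\le A\le2(1+\|g\|)$. Let $\gamma=qs/(q+s)$.

- If $\gamma\le1$, then $R_*=n^{q/(q+s)}$ and $\rho_A^q=A^\gamma/R_*$.
- If $\gamma>1$, then $R_*=n^{1/s}$ and $\rho_A^q=(A/R_*)^\gamma$.

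In both cases $\min(1,\rho_A^q)\le A/R_*$, which proves the first bound. The second follows from the identity
$$\kappa_\varepsilon(z)=(2\pi\varepsilon^2)^{-q/2}\int_0^\infty1\{|z|\le\varepsilon t\}\,te^{-t^2/2}dt.\qquad∎$$

**Lemma 2 (Uniform law of large numbers).** *Fix $T,\eta>0$, and let $a_n\le1$ satisfy $na_n^{q+s}\to\infty$. Let $\mathscr P_n$ be the convex hull of $0$ and the functions $K_{g,\varepsilon}$ with $\|g\|\le T$ and $\varepsilon\ge a_n$. Then*
$$\mathbb E\sup_{p\in\mathscr P_n}|(P_n-P)\log_\eta p|\to0.$$

*Proof.* By symmetrization, contraction and convexity, the expectation is at most $C/\eta$ times
$$\mathfrak R_n=\mathbb E\sup_{\|g\|\le T,\ \varepsilon\ge a_n}\Big|\frac1n\sum_i\sigma_iK_{g,\varepsilon}(x_i,y_i)\Big|,$$
where the $\sigma_i$ are independent random signs.

Fix $\theta\in(0,1)$. For $l\ge0$, let $\varepsilon_l=a_n(1+\theta)^l$, and let $\mathcal N_l$ be a minimal $\theta\varepsilon_l$-net of $\{\|g\|\le T\}$. If $\varepsilon\in[\varepsilon_l,\varepsilon_{l+1}]$ and $g'\in\mathcal N_l$ is nearest to $g$, differentiating the Gaussian in its center and scale gives
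$$|K_{g,\varepsilon}-K_{g',\varepsilon_l}|\le C\theta K_{g',4\varepsilon_l}.$$

The functions $K_{g',\varepsilon_l}$ and $K_{g',4\varepsilon_l}$ have $P$-mean at most $C$. Their suprema and second moments are at most $C\varepsilon_l^{-q}$. Bernstein's inequality for finite maxima therefore gives
$$\mathfrak R_n\le C\theta+C\sum_{l\ge0}(\sqrt{v_l}+v_l),\qquad v_l=\frac{\log(2|\mathcal N_l|)}{n\varepsilon_l^q}\le C_{\theta,T}\,\frac{1+\varepsilon_l^{-s}}{n\varepsilon_l^q}.$$
The sum is bounded by geometric series and tends to zero. Let $\theta\to0$. ∎

**Lemma 3 (Unavoidable errors).** *The following hold uniformly over generators.*

*(a) $\mathcal E_\infty\ge\mathbb P(|Z_1|>1/(2\varepsilon))$.*

*(b) If $\tilde p$ is a convex combination of $J$ functions $K_{g,\varepsilon}$, then $\|\tilde p-f\|_1\to2$ as $J\varepsilon^q\to0$.*

*(c) $\mathcal E_R\ge c\,(1+R\varepsilon^q)^{-1/2}$.*

*Proof.* (a) Every translate of $\kappa_\varepsilon$ puts at least the stated mass outside $\mathcal Y$.

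(b) The union of the $J$ tubes of radius $t\varepsilon$ has $\tilde p$-mass at least $\mathbb P(|Z|\le t)$ and $f$-mass at most $CJ\varepsilon^qt^q$. Let $t\to\infty$ slowly.

(c) Put $\lambda=R\varepsilon^q$ and $K=K_{g_1,\varepsilon}$. Integrals below are with respect to $P_X\otimes dy$. We may assume that $\mathcal E_\infty\le c_1$ for a small constant $c_1$. By (a), $\varepsilon$ is then small too.

Let $B=\{\bar p\le2\sup f\}$. Outside $B$ we have $\bar p\le2|\bar p-f|$, so $\int_{B^c}\bar p\le2c_1$.

The latent variance of $p$ is $v=(\mathsf EK^2-\bar p^2)/R$. Moreover,
$$\mathsf EK^2\le\varepsilon^{-q}\bar p,\qquad\int\mathsf EK^2=(4\pi)^{-q/2}\varepsilon^{-q}.$$
Hence $v\le C/\lambda$ on $B$, and
$$\int_Bv\ \ge\ \frac{\big((4\pi)^{-q/2}-2c_1\big)\varepsilon^{-q}-2\sup f}{R}\ \ge\ \frac c\lambda.$$

The summands of $p$ lie in $[0,1/\lambda]$, so $\mathsf E(p-\bar p)^4\le3v^2+v/\lambda^2$. Hölder's inequality gives
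$$\mathsf E|p-\bar p|\ge\frac{v}{\sqrt{3v+\lambda^{-2}}}.$$
Integrating over $B$ yields $\mathsf E\|p-\bar p\|_1\ge c(1+\lambda)^{-1/2}$. The left side is at most $\mathcal E_R+\mathcal E_\infty\le2\mathcal E_R$. ∎
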